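# Learning Gaussian Mixtures under Unknown Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

In truncated statistics, a sample is observed only if it falls in a survival set $S$. When $S$ is unknown, the published algorithms handle a single Gaussian or a log-concave exponential family, and do not extend to mixtures. We give an algorithm for mixtures of any constant number of Gaussians in $\mathbb R^d$, with arbitrary means and covariances and no separation, provided that each component contributes a constant mass to $S$.

Our main tool is a polynomial-time reduction that is valid for every $S$. It converts any improper total variation estimate of the *observed* density into the *untruncated* mixture and the set. Combined with density ratio estimation, it handles every unknown set of Gaussian surface area $\Gamma$ in time $d^{(1+\Gamma^2)\,\mathrm{poly}(1/\varepsilon)}$, the same form of bound as is known for one Gaussian. If a known control population is observed through the same selection rule, the rule may be arbitrary and the time is $\mathrm{poly}(d/\varepsilon)$. The reduction is a local list decoder for Gaussian mixtures.

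## 1 Introduction

Algorithms for mixture models expect to see the whole population. In practice, a telescope misses faint objects and a survey misses the people who do not answer, often according to a rule that nobody recorded. The study of such *truncated* samples goes back to Galton and Pearson, and its algorithmic theory to Daskalakis, Gouleakis, Tzamos and Zampetakis [DGTZ18].

We consider the following problem. Let $M=\sum_{j=1}^k w_jG_j$ be an unknown mixture of Gaussians on $\mathbb R^d$, and let $S$ be an unknown set. Given samples from
$$M_S:=\mathbf 1_S M/M(S),$$
the goal is to find a mixture $\widehat M$ within total variation (TV) distance $\varepsilon$ of $M$ on all of $\mathbb R^d$.

A component that almost never survives cannot be recovered. We therefore assume $w_jG_j(S)\ge\alpha$ for every $j$ and a constant $\alpha>0$. For $k=1$, this is the standard assumption. Some further information is also needed, since estimation under a completely arbitrary unknown set is impossible [DGTZ18].

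One could first learn the observed density $M_S$, by any means, and then try to extract $M$ from the estimate. This raises two questions.

1. Can the mixture be computed efficiently from an estimate of $M_S$ that has no particular form and is accurate only in TV distance?
2. For which unknown selection rules can a sufficiently good estimate be found?

We approach both through the work of Adil and Błasiok [AB25] on covariate shift. They show that TV estimates of two densities suffice for reweighting, once the estimated ratio is truncated. They also show that the logarithmic regret of a ratio estimator controls the error of densities that are never explicitly constructed, so that only the *ratio* needs to be regular. They do not consider truncated samples, but the principle suits them: two populations that pass through the same selection rule have irregular densities and a regular ratio.

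### 1.1 Related Works

**Unknown Truncation.** Kontonis, Tzamos and Zampetakis [KTZ19] learn a Gaussian with diagonal or nearly isotropic covariance when $S$ has bounded Gaussian surface area $\Gamma$. Lee, Mehrotra and Zampetakis [LMZ24, Question 1] ask whether this is possible for general Gaussians and beyond Gaussians. They obtain time $d^{\Gamma^2\mathrm{poly}(1/\varepsilon)}$ for any Gaussian and extend their method to certain log-concave exponential families. The method relies on a convex negative log-likelihood, which mixtures lack.

Statistical query algorithms need complexity $d^{\mathrm{poly}(1/\varepsilon)}$ already for one spherical Gaussian and sets of small surface area [DKPZ24]. For one Gaussian, polynomial time is known for halfspaces [LMZ24, LSSW26] and for sets with a constant-degree algebraic boundary [Mom26].

**Truncated Mixtures.** Nagarajan and Panageas [NP20] analyze population EM for two symmetric components under known truncation. Tai and Aragam [TA23] pose the general question of learning Gaussian mixtures from truncated or censored data. They answer it for censored univariate data with a known common variance and a known set. We know of no published finite-sample guarantee for unknown truncation, even with two components.

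**Untruncated Mixtures.** A constant number of Gaussians can be learned in polynomial time [MV10, BS10], even with a small fraction of outliers [LM21, BDJ+22]. Truncation may remove most of the mass, so these results do not apply. List-decodable covariance estimation [IK22] tolerates such deletions, but guarantees only a constant overlap with each component. We use it for initialization.

**Sources of the Techniques.** Our decoder follows the local list decoding of Reed–Muller codes by Sudan, Trevisan and Vadhan [STV01], including their use of one advice point. Lemma 3.2 is in the spirit of the Turán–Nazarov inequality [Naz93]. Its proof eliminates components by differential operators, as [LM21] does for generating functions. Merging components at a gap between scales is standard [MV10, BDJ+22], and polynomial corrections to rough Gaussian estimates appear in [LM22].

For ratio estimation, we use the loss of [SSN+08, NWJ10], the positive semidefinite models of [MBR20], and the midpoint argument for convex classes [vdG00]. The preprint [PSD26] applies positive semidefinite density fitting to untruncated mixtures.

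### 1.2 Our Results

All polynomials in the following statements may depend on $\alpha$. Our first result answers the first question for every survival set.

**Theorem 1.1 (Informal Statement of Theorem 4.1).** *Let $S$ be arbitrary and unknown. Suppose that we have samples from $M_S$ and can evaluate some function that is $\mathrm{poly}(\varepsilon)$-close to $M_S$ in $L^1$. Then both $M$ and $S$ can be learned to error $\varepsilon$ in time $\mathrm{poly}(d/\varepsilon)$.*

Conversely, estimates of $M$ and $S$ give an estimate of $M_S$. Recovering the pair $(M,S)$ is thus polynomially equivalent to improper density estimation of the observed data.

Next, we estimate the ratio between the data and a synthetic Gaussian mixture. Together with the reduction, this gives our main result.

**Theorem 1.2 (Informal Statement of Theorem 5.1).** *If the unknown set $S$ has Gaussian surface area at most $\Gamma$, then $M$ and $S$ can be learned to error $\varepsilon$ from truncated samples alone, in time $d^{(1+\Gamma^2)\mathrm{poly}(1/\varepsilon)}$. In fixed dimension, the time is polynomial in $\Gamma$ and $1/\varepsilon$.*

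This covers intersections of $t$ halfspaces in time $d^{O(\log 2t)\mathrm{poly}(1/\varepsilon)}$, and all convex sets in time $d^{\sqrt d\,\mathrm{poly}(1/\varepsilon)}$. By [DKPZ24], statistical query algorithms cannot avoid a power of $1/\varepsilon$ in the exponent.

Finally, in the two-sample setting of covariate shift, the selection rule needs no regularity at all.

**Theorem 1.3 (Informal Statement of Theorem 6.1).** *Suppose that $x$ is observed with an arbitrary unknown probability $s(x)$. Suppose also that we observe, through the same rule, a known Gaussian mixture that overlaps each surviving component. Then $M$ can be learned in time $\mathrm{poly}(d/\varepsilon)$.*

The dependence of our exponents on $\alpha$ is large and has not been optimized. In particular, we make no claim about a growing number of components.

## 2 Preliminaries

**Notation.** We identify densities with measures and write $\|\cdot\|_1$ for the $L^1$ norm, which is twice the TV distance. Gaussians are nondegenerate. A *weighted Gaussian* is a positive multiple of a Gaussian density. The *overlap* of two distributions is $\mathrm{ov}(G,R)=\int\min(G,R)$. A *quadratic* is a polynomial of degree at most two, and $\|q\|_G$ is its $L^2(G)$ norm. All sets and functions are Borel.

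**Definition 2.1.** The mixture $M$ is *$\alpha$-visible through* $s:\mathbb R^d\to[0,1]$ if $w_j\int sG_j\ge\alpha$ for all $j$. A list of Gaussians is a *$\tau$-cover* of $M$ if every $G_j$ has overlap at least $\tau$ with some member of the list.

Visibility implies $k\le1/\alpha$. Our algorithms know $k$ and $\alpha$. Positive constants $C,c$ may change between occurrences. They depend only on $\alpha$ and the other parameters fixed in a statement, and never on $d$, $\Gamma$, the accuracy or the Gaussians. Accuracy parameters are assumed to be below a sufficiently small such constant.

We count real arithmetic operations, Gaussian draws and function evaluations at unit cost. The subroutine in Theorem 2.4 also depends polynomially on the bit complexity of its input and of the unknown parameters.

### Gaussian Random Variables

**Fact 2.2.** Let $q$ be a nonzero quadratic and $G$ a Gaussian. Hypercontractivity gives $\|q\|_{L^t(G)}\le(t-1)\|q\|_G$ for $t\ge2$. The Carbery–Wright inequality [CW01] gives $G(|q|\le t\|q\|_G)\le C\sqrt t$ for $t>0$, with an absolute constant $C$.

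**Lemma 2.3.** *Fix $\tau>0$. Let $G,R$ be Gaussians with $\mathrm{ov}(G,R)\ge\tau$, and let $q$ be a quadratic.*

- *(a) If $\|q\|_G\le1/6$, then $\|e^qG-G\|_1\le6\|q\|_G$.*
- *(b) $\|q\|_G\le C\|q\|_R$.*
- *(c) $\|\log(G/R)\|_R\le C\|G-R\|_1$.*
- *(d) $\int\phi G\le C(\int\phi R)^c$ for every $\phi:\mathbb R^d\to[0,1]$.*
- *(e) $\mathrm{Var}_R(\log(G'/G))\ge c\|G'-G\|_1^2$ for every Gaussian $G'$.*

The proof is in Appendix A.

### List-Decodable Estimation

**Theorem 2.4 ([IK22, Theorem 1.4]).** *Let $a\in(0,1)$. Draw $n\ge d^{\mathrm{poly}(1/a)}$ independent points from a Gaussian $G$, and let an adversary replace $(1-a)n$ of them. There is an algorithm that runs in time $n^{\mathrm{poly}(1/a)}$ and returns $2^{\mathrm{poly}(1/a)}$ Gaussians. With probability at least $0.99$, one of them has overlap at least $\exp(-\mathrm{poly}(1/a))$ with $G$.*

**Corollary 2.5.** *Let $M$ be $\alpha$-visible through $\mathbf 1_S$, and let $\|p_{\rm te}-M_S\|_1\le\alpha/4$. From samples of $p_{\rm te}$, a $c$-cover of size at most $C$ can be found in time $(2d)^C$ with probability at least $0.99$.*

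*Proof.* Since $M_S\ge w_j\mathbf 1_SG_j$, we have $\mathrm{ov}(p_{\rm te},G_j)\ge3\alpha/4$. Couple each sample maximally with a draw from $G_j$. With probability at least $0.99$, an $\alpha/2$ fraction of the pairs coincide, so Theorem 2.4 applies. Take the union of the lists from $O(\log 2k)$ independent runs, and discard degenerate Gaussians. If $d=1$, add a dummy Gaussian coordinate for this step and then take marginals. ∎

### Gaussian Surface Area

The *surface area of $S$ relative to* $G=\mathcal N(\mu,\Sigma)$ is the standard Gaussian surface area of $\Sigma^{-1/2}(S-\mu)$. For every $G$, it is $O(d^{1/4})$ for convex sets (Ball) and $O(\sqrt{\log 2t})$ for intersections of $t$ halfspaces (Nazarov); see [KOS08].

**Fact 2.6 (Ledoux; see [KOS08]).** Suppose that $S$ has surface area at most $\Gamma$ relative to $G$. If $x,x'\sim G$ are jointly Gaussian with cross-covariance $(1-t)\Sigma$, where $0<t\le1$, then $\Pr[\mathbf 1_S(x)\ne\mathbf 1_S(x')]\le C\Gamma\sqrt t$.

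### Trigonometric Polynomials

Let $\mathcal T_n$ be the space of real trigonometric polynomials of degree at most $n$. Let $\lambda$ be the uniform probability measure on $\mathbb R/2\pi\mathbb Z$, and write $\langle h\rangle=\int h\,d\lambda$.

**Fact 2.7 (Remez inequality).** For all $n$ and $\gamma>0$, there is $c>0$ such that $\lambda(|P|<c\|P\|_\infty)\le\gamma$ for every $P\in\mathcal T_n$.

## 3 List Decoding a Gaussian Mixture

In this section, we recover the components of a mixture from a function that approximates it on an unknown part of the space. Elsewhere, the function may be arbitrary.

**Theorem 3.1.** *Fix $\alpha,\tau,m$. There are a constant $K_*$ and an algorithm with the following guarantee. The algorithm receives $\varepsilon$, a $\tau$-cover of $M$ of size at most $m$, and an evaluator for a function $g$. It runs in time $(d/\varepsilon)^C$ and returns a list $\mathcal L$ of at most $C\log(1/\varepsilon)$ weighted Gaussians.*

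*Let $M$ be $\alpha$-visible through an unknown $s$, and let $f=bM=\sum_jv_jG_j$ for some $b\in[\alpha,1/\alpha]$. Suppose that*
$$\int s\,|g-f|\le\varepsilon^{K_*}.$$
*Then, with probability at least $1-\varepsilon$, there are a partition of $[k]$ into groups $J$ and members $\varphi_J\in\mathcal L$ such that*
$$\|\varphi_J-v_JG_j\|_1\le C\varepsilon\quad\text{for all }j\in J,\qquad v_J:=\sum_{i\in J}v_i.\tag{1}$$
*In particular, $\|\sum_J\varphi_J-f\|_1\le C\varepsilon$.*

We restrict the ratio $g/R$ to random curves, where $R$ belongs to the cover. On each curve, the true ratio has a constant number of parameters and can be fitted by enumeration. A point shared by all the curves then tells us which local answers belong to the same component. The lemmas of this section are proved in Appendix B.

The first lemma shows that distinct exponentials cannot cancel on a large set.

**Lemma 3.2 (Isolation).** *Fix $m,n$ and $\beta>0$. There are constants $C,N\ge1$ with the following property. Let $F=P_0+\sum_{j=1}^mP_je^{h_j}$, where $P_j,h_j\in\mathcal T_n$ and $\|h_j'\|_\infty\ge\Delta$ for some $\Delta\in(0,1]$. If $\lambda(|F|\le\eta)\ge\beta$, then $\|P_0\|_\infty\le C\eta\Delta^{-N}$.*

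No upper bound on the $h_j$ is assumed. This is what allows arbitrary covariances.

For $R=\mathcal N(\mu,\Sigma)$ and even $n$, define the *random curve*
$$x_\theta=\mu+\frac1{\sqrt n}\sum_{l=1}^n(y_l\cos l\theta+z_l\sin l\theta),\qquad y_l,z_l\sim\mathcal N(0,\Sigma)\text{ independent}.$$

**Lemma 3.3 (Random Curves).** *The law of the curve is invariant under shifts of $\theta$. Each $x_\theta$ has law $R$, and $x_0,x_\pi$ are independent. For all $\beta,\gamma>0$, there is an even $n$ such that each of the following holds with probability at least $1-\gamma$.*

- *(a) For a fixed set $A$ with $R(A)\ge\beta$, we have $\lambda\{\theta:x_\theta\in A\}\ge\beta/2$.*
- *(b) For a fixed quadratic $q$, the function $h(\theta)=q(x_\theta)$, which lies in $\mathcal T_{2n}$, satisfies $\|h\|_\infty\le C\|q\|_R$ and $\|h'\|_\infty\ge c\sqrt{\mathrm{Var}_R\,q}$.*

**Lemma 3.4 (Fitting One Curve).** *Fix $\alpha,\tau,\beta$. There are constants $n,K$ and a randomized routine FitCurve. Given $g,R,\Delta$ and a random curve, it returns at most $C$ elements of $\mathcal T_{2n}$ in time $(d/\Delta)^C$.*

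*Let $\tilde f$ be a sum of at most $k$ weighted Gaussians, of total mass at most $1/\alpha$, and let $vG$ be one of its terms. Assume that:*

- *$v\ge\alpha^2$ and $\mathrm{ov}(G,R)\ge\tau$;*
- *every other Gaussian in $\tilde f$ is at $L^1$ distance at least $\Delta$ from $G$;*
- *$R(|g-\tilde f|\le\Delta^KR)\ge\beta$.*

*Put $q=\log(vG/R)$ and $h(\theta)=q(x_\theta)$. With probability at least $1-10^{-5}$ over the curve and the routine, both of the following hold:*

- *(i) some returned $u$ satisfies $\|u-h\|_\infty\le C\Delta^2$;*
- *(ii) every returned $u$ satisfies $\|u-h\|_\infty\le C|u(0)-h(0)|$.*

The separation needed here can be arranged by merging nearby components.

**Lemma 3.5 (Merging).** *Consider at most $m$ Gaussians, and let $\kappa\ge2$ and $\varepsilon\le1/2$. For some $\Delta\in\{\varepsilon^{\kappa^t}:0\le t<m^2\}$, they split into groups such that $L^1$ distances are at most $\Delta^\kappa$ within groups and greater than $\Delta$ between groups.*

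> **Algorithm 1: Decoding one component**
>
> **Input:** $g,R,\Delta$.
>
> 1. Draw $x^*\sim R$ and set $T=Cd^4$. Draw random curves $x^{(0)},\dots,x^{(T)}$, independently conditioned on $x^{(t)}_0=x^*$.
> 2. Run FitCurve on each curve, obtaining lists $U_0,\dots,U_T$.
> 3. For each $u\in U_0$:
>    - For $1\le t\le T$, choose $u_t\in U_t$ minimizing $|u_t(0)-u(0)|$, and set $Y_t=u_t(\pi)$. If $U_t$ is empty, set $Y_t=0$.
>    - By linear programming, find a quadratic $\hat q$ minimizing $\sum_{t=1}^T|\hat q(x^{(t)}_\pi)-Y_t|$.
>    - Output $e^{\hat q}R$ if it is a weighted Gaussian.

### Proof of Theorem 3.1

If $\int sG\ge\alpha$ and $\mathrm{ov}(G,R)\ge\tau$, Lemma 2.3(d) gives $\int sR\ge4\beta$ for some $\beta=\beta(\alpha,\tau)>0$. Take $K$ from Lemma 3.4 for this $\beta$, and set $\kappa=K+1$ and $K_*=\kappa^{k^2}$. We run Algorithm 1 for every $R$ in the cover and every $\Delta=\varepsilon^{\kappa^t}$ with $0\le t<k^2$. We repeat each run $C\log(1/\varepsilon)$ times and collect all outputs.

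Apply Lemma 3.5 to $G_1,\dots,G_k$. Replace each Gaussian in $f$ by a representative of its group, and call the result $\tilde f$. Then $\int s|g-\tilde f|\le C\Delta^{K+1}$. Fix a term $vG$ of $\tilde f$ and a cover member $R$ with $\mathrm{ov}(G,R)\ge\tau$. We have $R(s\ge2\beta)\ge2\beta$, while Markov's inequality gives
$$R\big(s\ge2\beta,\ |g-\tilde f|>\Delta^KR\big)\le C\Delta\le\beta.$$
Thus Lemma 3.4 applies. It remains to show that one run outputs a function within $\Delta$ of $vG$ with probability at least $1/2$. Repetition and the triangle inequality then give (1).

Call a curve *good* if (i) and (ii) hold for it. Each curve has the unconditioned marginal law. By Markov's inequality, with probability at least $0.89$, curve $0$ is good and at most a $10^{-4}$ fraction of the others are bad.

On this event, consider $u\in U_0$ with $|u(0)-q(x^*)|\le C\Delta^2$. On a good curve, (i) implies $|u_t(0)-q(x^*)|\le C\Delta^2$. Writing $X_t=x^{(t)}_\pi$, property (ii) then gives
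$$|Y_t-q(X_t)|\le C\Delta^2.\tag{2}$$

The points $X_t$ are independent draws from $R$, because $x_0$ and $x_\pi$ are independent. With probability at least $0.9$, all quadratics $p$ satisfy
$$\frac1T\sum_tp(X_t)^2\le2\|p\|_R^2,\qquad\frac1T\sum_t|p(X_t)|\ge\frac1{10}\|p\|_R.\tag{3}$$
To see this, let $D=\binom{d+2}2$. In an orthonormal basis, the empirical Gram matrix has expected squared Frobenius error at most $81D^2/T$ by Fact 2.2. This gives the first bound. For the second, Hölder's inequality and Fact 2.2 give $\mathbb E_R|p|\ge\|p\|_R/9$. Symmetrization and contraction bound the expected uniform deviation over $\|p\|_R\le1$ by $4\sqrt{D/T}$.

Let $p=\hat q-q$. Optimality of $\hat q$ and (2) imply
$$\sum_{t\text{ good}}|p(X_t)|\le\sum_{t\text{ bad}}|p(X_t)|+CT\Delta^2.$$
Add the sum over bad curves to both sides. By (3) and Cauchy–Schwarz,
$$\tfrac1{10}\|p\|_R\le2\sqrt{2\cdot10^{-4}}\,\|p\|_R+C\Delta^2.$$
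Hence $\|p\|_R\le C\Delta^2$. Lemma 2.3(a,b) now gives $\|e^{\hat q}R-vG\|_1\le C\Delta^2\le\Delta$. In particular, $e^{\hat q}R$ is integrable, so it is a weighted Gaussian. ∎

To choose among the decoded candidates, we will use another consequence of isolation.

**Lemma 3.6 (Extrapolation).** *Fix $m$ and $\beta>0$. Let $u=\sum_{j=1}^ma_jG_j$ be a signed combination of Gaussians with $\sum_j|a_j|\le1/\beta$. Let $\sigma:\mathbb R^d\to[0,1]$ satisfy $\int\sigma G_j\ge\beta$ for all $j$. If $\int\sigma|u|\le\eta$, then $\|u\|_1\le C\eta^c$.*

*Moreover, the Gaussians split into groups of $L^1$ diameter at most $C\eta^c$, and the sum of the coefficients in each group has absolute value at most $C\eta^c$.*

Taking $\sigma=1$ and $u=M-\widehat M$ shows that our TV guarantees also recover components and weights, up to merging components that nearly coincide. This untruncated case of the lemma is known [BDJ+22, Theorem 9.1].

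## 4 TV Learnability implies Learning the Mixture

We now show that any estimate of the observed density is enough, whatever the survival set.

**Theorem 4.1.** *Let $M$ be $\alpha$-visible through $\mathbf 1_S$, for an arbitrary set $S$. Suppose that we have samples from $p_{\rm te}$ and an evaluator for $g\ge0$, where*
$$\|p_{\rm te}-M_S\|_1\le\varepsilon^C,\qquad\|g-M_S\|_1\le\varepsilon^C$$
*for a sufficiently large $C=C(\alpha)$. In time $(d/\varepsilon)^C$, Algorithm 2 returns a mixture $\widehat M$ of at most $k$ Gaussians and a membership test for a set $\widehat S$. With probability at least $0.95$,*
$$\|M-\widehat M\|_1\le\varepsilon,\qquad M(S\triangle\widehat S)\le\varepsilon.$$

> **Algorithm 2: From a density estimate to the mixture**
>
> **Input:** $g$, samples from $p_{\rm te}$, and $\varepsilon$.
>
> 1. Compute a cover by Corollary 2.5. Apply Theorem 3.1 with accuracy $\zeta=\varepsilon^{C'}$ to obtain $\mathcal L$.
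> 2. Form all sums $\hat f$ of between one and $k$ members of $\mathcal L$, with repetition allowed, such that $\int\hat f\le2/\alpha$.
> 3. For each sum, set $\widehat S=\{g/\hat f\ge1/2\}$. Estimate $\|g-\mathbf 1_{\widehat S}\hat f\|_1$, and $\varphi(\widehat S)$ for each term $\varphi$ of $\hat f$, to within $2\zeta$.
> 4. Keep the sums whose estimates of $\varphi(\widehat S)$ are all at least $\alpha/2$. Among them, choose one with the smallest estimated distance.
> 5. **Return** $\widehat M=\hat f/\int\hat f$ and $\widehat S$.

*Proof.* Put $f=M/M(S)$, so that $M_S=\mathbf 1_Sf$. For large enough $C$, we have $\|g-\mathbf 1_Sf\|_1\le\zeta^{K_*}$, so Theorem 3.1 applies.

Step 3 can be implemented using the identity
$$\|g-\mathbf 1_{\widehat S}\hat f\|_1=\int g+\int_{\widehat S}\Big(1-2\min\{g/\hat f,1\}\Big)\hat f.$$
Here $|\int g-1|\le\zeta$, and the truncated ratio is bounded. Sampling from the candidate Gaussians therefore gives all the estimates in polynomial time, with probability at least $0.99$.

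We first check that a good candidate is kept. Let $\hat f=\sum_J\varphi_J$ be as in (1). Among all sets $A$, the choice $A=\widehat S$ minimizes $|g-\mathbf 1_A\hat f|$ pointwise. Hence
$$\|g-\mathbf 1_{\widehat S}\hat f\|_1\le\|g-\mathbf 1_S\hat f\|_1\le C\zeta.$$
It follows that $\hat f(S\triangle\widehat S)\le C\zeta$. By (1) and visibility, $\varphi_J(\widehat S)\ge\alpha-C\zeta$, so this candidate is kept.

Now let $\hat f,\widehat S$ denote the chosen candidate. It satisfies
$$f(S\setminus\widehat S)+\hat f(\widehat S\setminus S)+\int_{S\cap\widehat S}|f-\hat f|=\|\mathbf 1_Sf-\mathbf 1_{\widehat S}\hat f\|_1\le C\zeta.\tag{4}$$
Every term of $f$ and of $\hat f$ therefore has mass at least $\alpha/4$ on $S\cap\widehat S$, and total mass at most $2/\alpha$. Lemma 3.6 with $\sigma=\mathbf 1_{S\cap\widehat S}$ gives $\|f-\hat f\|_1\le C\zeta^c$.

Since $\int f\ge1$, normalization at most doubles this error. Since $M\le f$, equation (4) also gives $M(S\triangle\widehat S)\le C\zeta^c$. A sufficiently large $C'$ completes the proof. ∎

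## 5 Learning the Density Ratio against a Gaussian Cover

In this section, we construct the estimate required by Theorem 4.1 and obtain our main result.

**Theorem 5.1.** *Let $M$ be $\alpha$-visible through $\mathbf 1_S$, where the unknown set $S$ has surface area at most $\Gamma$ relative to each $G_j$. There are a constant $C=C(\alpha)$ and an algorithm with the following guarantee. Given $\Gamma$ and samples from any $p_{\rm te}$ with $\|p_{\rm te}-M_S\|_1\le\varepsilon^C$, it returns $\widehat M,\widehat S$ as in Theorem 4.1 with probability at least $0.9$. Its time and sample complexity are*
$$\binom{d+\ell}{\ell}^{O(1)}(d/\varepsilon)^C,\qquad\ell=\lceil(1+\Gamma^2)\varepsilon^{-C}\rceil.$$

The binomial coefficient is at most $\min\{(d+1)^\ell,(\ell+1)^d\}$, which gives both bounds in Theorem 1.2.

**The ratio model.** Let $Q$ be a known Gaussian mixture. Suppose that we can sample from $p_{\rm te}$ and from a density $p_{\rm tr}\le Q/\alpha$. Choose *basis Gaussians* $B_1,\dots,B_m$ and a degree $\ell$. Let $\Phi_i$ be the vector of orthonormal Hermite polynomials of degree at most $\ell$ for $B_i$. Define the block diagonal matrix
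$$\Psi(x)=\bigoplus_{i=1}^mB_i(x)\Phi_i(x)\Phi_i(x)^\top,$$
whose size is $D=m\binom{d+\ell}\ell$. For $W\succeq0$, set
$$g_W=\langle W,\Psi\rangle,\qquad r_W=g_W/Q.$$
Since $\int\Psi=I$, we have $\int g_W=\operatorname{tr}W$.

**The loss.** Following [AB25], we discard the points where the ratio can be large. On the remaining set $A$, we use the loss
$$L(r)=\mathbb E_{p_{\rm tr}}[\mathbf 1_Ar]-\mathbb E_{p_{\rm te}}[\mathbf 1_A\log r].$$
Its regret is the generalized KL divergence on $A$ between $p_{\rm te}$ and the implicit density $r\,p_{\rm tr}$. It plays the role of the logistic loss in [AB25], and it is convex in $r$.

> **Algorithm 3: Truncated ratio estimation**
>
> **Input:** $Q$, the basis Gaussians, $\ell$, $\xi$, and samples from $p_{\rm tr},p_{\rm te}$.
>
> 1. Set $A=\{\operatorname{tr}\Psi\le(D/\xi)Q\}$.
> 2. Minimize the empirical version of $L(r_W)$, to within $\xi$, over $W\succeq(\xi/D)I$ with $\operatorname{tr}W\le3/\alpha$. Call the result $\widehat W$.
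> 3. **Return** $g=\mathbf 1_Ag_{\widehat W}$.

The next two lemmas, proved in Appendix C, bound the estimation and approximation errors.

**Lemma 5.2 (Estimation).** *Let $g^*$ be a sum of functions $P^2B_i$ with $\deg P\le\ell$, and suppose that $\int g^*\le2/\alpha$. With $\mathrm{poly}(D/(\alpha\xi))$ samples and time, Algorithm 3 returns $g$ such that, with probability at least $1-\xi$,*
$$\Big\|p_{\rm te}-\frac gQp_{\rm tr}\Big\|_1\le p_{\rm te}(A^c)+C\sqrt{\xi+\Big\|p_{\rm te}-\frac{g^*}Qp_{\rm tr}\Big\|_1}.$$
*Furthermore, $Q(A^c)\le\xi$ and $\int g\le3/\alpha$.*

**Lemma 5.3 (Approximation).** *Fix $\tau>0$, and let $G,R$ be Gaussians with $\mathrm{ov}(G,R)\ge\tau$.*

- *(a) Suppose that $S$ has surface area at most $\Gamma$ relative to $G$, and let $\ell\ge1+\Gamma^2$. Some polynomial $P$ of degree at most $\ell$ satisfies $\|P\|_R\le1$ and $\|P^2R-\mathbf 1_SG\|_1\le C((1+\Gamma^2)/\ell)^c$.*
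- *(b) Suppose that $\|G-R\|_1\le\delta\le c$. For every $\ell$, some polynomial $P$ of degree at most $2\ell$ satisfies $\|P^2R-G\|_1\le(C\delta)^{\ell+1}$.*

### Proof of Theorem 5.1

Let $\eta=\varepsilon^{C_1}$ be the accuracy required in Theorem 4.1, and put $\nu=\|p_{\rm te}-M_S\|_1$. Compute a cover by Corollary 2.5 and use it as the basis. Let $Q$ be the uniform mixture of its members, and take $p_{\rm tr}=Q$.

Apply Lemma 5.3(a) to each component, and add the approximations with coefficients $w_j/M(S)$. This gives an admissible $g^*$ with
$$\|g^*-M_S\|_1\le C\big((1+\Gamma^2)/\ell\big)^c.$$
Lemma 2.3(d) and $Q(A^c)\le\xi$ give $p_{\rm te}(A^c)\le\nu+C\xi^c$. By Lemma 5.2,
$$\|g-M_S\|_1\le C\Big(\nu+\xi+\frac{1+\Gamma^2}\ell\Big)^c.$$
This is at most $\eta$ when each of the three terms is at most a sufficiently large constant power of $\varepsilon$. We then apply Theorem 4.1. The total failure probability is at most $0.01+\xi+0.05\le0.1$. ∎

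## 6 Arbitrary Selection with a Control Sample

We finally allow an arbitrary selection rule. In general, neither observed density can then be learned, so we estimate only their ratio.

**Theorem 6.1.** *Let $s:\mathbb R^d\to[0,1]$ be unknown, and let $Q$ be a known mixture of at most $1/\alpha$ Gaussians. Assume that*
$$\int s\min(w_jG_j,Q)\ge\alpha\quad\text{for every }j.$$
*Given samples from $p_{\rm te}\propto sM$ and $p_{\rm tr}\propto sQ$, one can compute in time $(d/\varepsilon)^C$ a mixture $\widehat M$ of at most $k$ Gaussians such that $\|M-\widehat M\|_1\le\varepsilon$ with probability at least $0.9$.*

A single ratio estimate would need a degree that grows with the accuracy. We instead alternate between estimating and decoding. Each decoded list supplies a better basis for the next estimate, which keeps the degree constant.

*Proof.* The hypothesis implies that $M$ is $\alpha$-visible through $s$. Write $Q=\sum_i\omega_iR_i$. For each $j$, some $i$ satisfies $\int\min(G_j,\omega_iR_i)\ge\alpha^2$, and hence also $\omega_i\ge\alpha^2$. Thus the $R_i$ form an $\alpha^2$-cover, and Lemma 2.3(d) gives
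$$G_j(E)\le C\,Q(E)^c\quad\text{for every set }E.\tag{5}$$

Let $Z=\int sM$ and $Z_0=\int sQ$, which lie in $[\alpha,1]$. Put $f=(Z_0/Z)M$. For every $g$,
$$\Big\|p_{\rm te}-\frac gQp_{\rm tr}\Big\|_1=\frac1{Z_0}\int s|f-g|.$$
Together with (5), Lemma 5.2 therefore yields
$$\int s|g-f|\le C\xi^c+C\|g^*-f\|_1^{1/2}.\tag{6}$$

*Improving the accuracy.* Let $\varepsilon_0$ be a sufficiently small constant, and let $\varepsilon_{t+1}=\varepsilon_t^2$. In round $t$, we find $g_t$ with $\int s|g_t-f|\le\varepsilon_t^{K_*}$. We then apply Theorem 3.1, with accuracy $\varepsilon_t$ and the cover $\{R_i\}$, to obtain $\mathcal L_t$. Each round uses fresh samples, and $\xi$ is a sufficiently large constant power of $\varepsilon_t$.

In round $0$, the basis is $\{R_i\}$. By (6) and Lemma 5.3(a) with $S=\mathbb R^d$, a constant degree suffices.

In round $t+1$, the basis consists of the normalized members of $\mathcal L_t$. By (1), each $G_j$ is within $C\varepsilon_t$ of one of them. Lemma 5.3(b) with $\ell=\lceil8K_*+4\rceil$ gives an admissible $g^*$ of constant degree with $\|g^*-f\|_1\le\varepsilon_t^{4K_*+2}$. By (6),
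$$\int s|g_{t+1}-f|\le C\varepsilon_t^{2K_*+1}\le\varepsilon_{t+1}^{K_*}.$$

Stop at the first $\zeta=\varepsilon_t\le\varepsilon^{C'}$, and write $g=g_t$ and $\mathcal L=\mathcal L_t$. The total time is polynomial, and the failure probability is at most $2\sum_t\varepsilon_t\le0.01$.

*Choosing a candidate.* Form the sums $\hat f$ as in Step 2 of Algorithm 2. For each one, let $H=\{g+\hat f\le\Lambda Q\}$ and $\sigma=s\mathbf 1_H$. Markov's inequality gives $Q(H^c)\le5/(\alpha\Lambda)$. By (5), a sufficiently large constant $\Lambda$ ensures that $\int\sigma G_j\ge\alpha/2$ for all $j$.

The quantities
$$\frac1{Z_0}\int\sigma|g-\hat f|\qquad\text{and}\qquad\frac1{Z_0}\int\sigma\varphi\quad(\varphi\text{ a term of }\hat f)$$
are expectations under $p_{\rm tr}$ of known functions bounded by $\Lambda$. Estimate all of them to within $\zeta$, with probability at least $0.99$. Among the candidates whose estimates of the second kind are all at least $\alpha^3/4$, choose one with the smallest estimate of the first kind.

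Since $v_J\ge\alpha^2$, the candidate from (1) qualifies, and its first quantity is at most $C\zeta$. The chosen candidate therefore satisfies $\int\sigma|f-\hat f|\le C\zeta$, and $\int\sigma\varphi\ge c$ for each of its terms. Lemma 3.6 gives $\|f-\hat f\|_1\le C\zeta^c$. Normalize $\hat f$ and take $C'$ sufficiently large. ∎

## A Proofs from Section 2

### Proof of Lemma 2.3

Write $\chi=\log(G/R)$, which is a quadratic.

(a) Fact 2.2 gives $\mathbb E_G|q|^n/n!\le(e\|q\|_G)^n$ for $n\ge1$. Sum this geometric series.

(b) Assume $q\ne0$. By Carbery–Wright and Markov's inequality, there are constants such that
$$G(|q|\le c\|q\|_G)\le\tau/3,\qquad R(|q|>C\|q\|_R)\le\tau/3.$$
The measure $\min(G,R)$ has mass at least $\tau$, so some point avoids both events. At that point, $c\|q\|_G<|q|\le C\|q\|_R$.

(c) Let $\delta=\|G-R\|_1$. If $\delta\le1/4$, Markov's inequality gives $R(|e^\chi-1|\le2\delta)\ge1/2$. Hence $R(|\chi|\le4\delta)\ge1/2$, and Carbery–Wright gives $\|\chi\|_R\le C\delta$.

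If $\delta>1/4$, note that $\min(G,R)$ assigns mass at most $\tau/2$ to $\{|\chi|>\log(4/\tau)\}$. Thus $R(|\chi|\le\log(4/\tau))\ge\tau/2$. Carbery–Wright gives $\|\chi\|_R\le C\le4C\delta$.

(d) By (b) and (c), $\|\chi\|_G\le C$. By (a), $\mathbb E_Ge^{t\chi}\le2$ for some constant $t>0$. Therefore
$$\int\phi G\le\Lambda\int\phi R+G(e^\chi>\Lambda)\le\Lambda\int\phi R+2\Lambda^{-t}.$$
Take $\Lambda=(\int\phi R)^{-1/2}$.

(e) Let $q=\log(G'/G)-\mathbb E_R\log(G'/G)$. By (b), it suffices to prove $\|G'-G\|_1\le12\|q\|_G$. This is immediate if $\|q\|_G>1/6$. Otherwise, (a) gives $\|aG'-G\|_1\le6\|q\|_G$ for some $a>0$. Integrating gives $|a-1|\le6\|q\|_G$, and the triangle inequality completes the proof. ∎

## B Proofs from Section 3

### Proof of Lemma 3.2

*Step 1: Counting zeros.* We claim that a nonzero function $F=\sum_{j=0}^mP_je^{h_j}$, with $P_j,h_j\in\mathcal T_n$, has at most $Z(m,n)<\infty$ zeros on the circle. For $m=0$, it has at most $2n$.

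For the induction step, we may assume $P_0\ne0$. Consider
$$V=P_0F'-(P_0'+P_0h_0')F=P_0^2e^{h_0}\Big(\frac F{P_0e^{h_0}}\Big)'.$$
This has the same form as $F$, with one term fewer and degrees at most $3n$. If $V\equiv0$, analyticity shows that $F$ is a multiple of $P_0e^{h_0}$. Otherwise, Rolle's theorem shows that each closed arc between consecutive zeros of $F$ contains a zero of $P_0$ or of $V$. This proves the claim.

*Step 2: Differentiating on a sublevel set.* Apply Step 1 to $F'$. It shows that the circle splits into at most $C$ arcs on which $F$ is monotone. Therefore $\int_{\{|F|\le\eta\}}|F'|\,d\lambda\le C\eta$. By Markov's inequality,
$$\lambda\big(|F|\le\eta,\ |F'|\le C\eta\big)\ge\beta/2.\tag{7}$$

*Step 3: An algebraic inequality.* For $P,P_0,h\in\mathcal T_n$ with $\|h'\|_\infty\ge\Delta$, we claim that
$$\|PP_0'-P'P_0-h'PP_0\|_\infty\ge c\Delta^{3n}(1+\|h'\|_\infty)\|P\|_\infty\|P_0\|_\infty.\tag{8}$$

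For $U=\sum_l\hat U_le^{il\theta}$ of degree at most $3n$ and $\rho\ge1$, define $\|U\|_{(\rho)}=\max_{|z|=\rho}|\sum_l\hat U_lz^l|$. With constants depending only on $n$,
$$\|U\|_{(\rho)}\asymp\max_l|\hat U_l|\rho^l,\qquad\|U'\|_{(\rho)}\le C\|U\|_{(\rho)},\qquad\|UV\|_{(\rho)}\ge c\|U\|_{(\rho)}\|V\|_{(\rho)}.$$
For $\rho=1$ and complex coefficients, these bounds follow from compactness, since a product of nonzero Laurent polynomials is nonzero. Rescaling $z$ gives them for all $\rho$.

For real $U$, we have $|\hat U_l|=|\hat U_{-l}|$, and so
$$c\|U\|_\infty\le\|U\|_{(\rho)}\le C\rho^{3n}\|U\|_\infty.\tag{9}$$
Since $h'$ has no constant term, we also have $\|h'\|_{(\rho)}\ge c\rho\|h'\|_\infty$. Choose $\rho=C_0/\Delta$ with $C_0$ sufficiently large. Then
$$\begin{aligned}\|PP_0'-P'P_0-h'PP_0\|_{(\rho)}&\ge\big(c\|h'\|_{(\rho)}-C\big)\|P\|_{(\rho)}\|P_0\|_{(\rho)}\\&\ge(1+\|h'\|_\infty)\|P\|_{(\rho)}\|P_0\|_{(\rho)}.\end{aligned}$$
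Now (9) gives (8).

*Step 4: Eliminating the terms.* We prove the lemma by induction on $m$, for all $n$ and $\beta$. The case $m=0$ is Fact 2.7.

For $m\ge1$, we may assume $P_m\ne0$. Put $P=P_m/\|P_m\|_\infty$. The last term cancels in
$$\widetilde F=PF'-(P'+h_m'P)F=\widetilde P_0+\sum_{j=1}^{m-1}\widetilde P_je^{h_j},$$
where $\widetilde P_j\in\mathcal T_{3n}$ and $\widetilde P_0=PP_0'-P'P_0-h_m'PP_0$.

By (7), $|\widetilde F|\le C(1+\|h_m'\|_\infty)\eta$ on a set of measure at least $\beta/2$. The induction hypothesis gives
$$\|\widetilde P_0\|_\infty\le C(1+\|h_m'\|_\infty)\eta\Delta^{-N'}.$$
Comparing this with (8) proves the lemma with $N=N'+3n$. ∎

### Proof of Lemma 3.3

The curve is a Gaussian process with constant mean and
$$\mathrm{Cov}(x_\theta,x_{\theta'})=\varrho(\theta-\theta')\Sigma,\qquad\varrho(\theta)=\frac1n\sum_{l=1}^n\cos l\theta.$$
Since $\varrho(0)=1$ and $\varrho(\pi)=0$, the first assertions follow.

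(a) The Hermite expansion of $\mathbf 1_A$ gives
$$|\mathrm{Cov}(\mathbf 1_A(x_\theta),\mathbf 1_A(x_{\theta'}))|\le|\varrho(\theta-\theta')|.$$
Also, $\int\varrho^2d\lambda=1/(2n)$. The fraction of the curve in $A$ thus has mean $R(A)$ and variance at most $(2n)^{-1/2}$. Apply Chebyshev's inequality.

(b) We have $\mathbb E\langle h^2\rangle=\|q\|_R^2$ and $\|h\|_\infty^2\le(4n+1)\langle h^2\rangle$. Markov's inequality gives the upper bound. For the lower bound, use $\pi\|h'\|_\infty\ge|q(x_\pi)-q(x_0)|$. This difference is a quadratic in a Gaussian vector, with second moment $2\mathrm{Var}_R\,q$. Apply Carbery–Wright. ∎

### Proof of Lemma 3.4

Take $n$ from Lemma 3.3 with $\gamma=10^{-6}/k$. Take $N$ from Lemma 3.2 for at most $2k$ exponentials, degree $2n$ and measure $\beta^2/200$. Set $K=2(N+1)^{k+1}$ and $\eta=\Delta^K$.

*The routine.* Let $y(\theta)=(g/R)(x_\theta)$. Let $\mathcal F$ be the set of sums of between one and $k$ functions $e^{\hat h_i}$, where each $\hat h_i\in\mathcal T_{2n}$ has real Fourier coefficients in $\eta^2\mathbb Z\cap[-2/\eta,2/\eta]$. Then $|\mathcal F|\le\eta^{-C}$.

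1. Evaluate $y$ at $T_0=C\log|\mathcal F|$ independent uniform angles.
2. While some $\widehat F\in\mathcal F$ is within $3\eta$ of $y$ at $\beta T_0/10$ or more of the remaining angles, record $\widehat F$ and delete those angles. There are at most $10/\beta$ records.
3. For each record $\sum_ie^{\hat h_i}$ and each nonempty set $I$ of its indices, with $i_0=\min I$, return
$$u_I=\hat h_{i_0}-\langle\hat h_{i_0}\rangle+\log\sum_{i\in I}e^{\langle\hat h_i\rangle}.$$

FitCurve shifts the parameter of the curve by an independent uniform angle, runs these steps, and shifts the outputs back.

*Proof of (ii).* By stationarity, the shifted curve is independent of the shift. Condition on the shifted curve and the outputs computed from it. The original angle $0$ is then a uniform point on the circle. Apply Fact 2.7 to each of the at most $C$ differences $u-h$. With suitable constants, (ii) fails with probability at most $10^{-6}$.

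*Proof of (i).* By stationarity, we may ignore the shift. Write
$$F(\theta)=(\tilde f/R)(x_\theta)=e^h+\sum_je^{h_j}.$$
We have $\mathbb E\langle F\rangle\le1/\alpha$. By Lemmas 2.3(c,e) and 3.3 and Markov's inequality, the following hold together with probability at least $1-3\cdot10^{-6}$:

- $|y-F|\le\eta$ on a set of measure at least $\beta/2$;
- $\|h\|_\infty\le C$, and $\|(h_j-h)'\|_\infty\ge c\Delta\ge\Delta^2$ for all $j$;
- $F\le C_1$ outside a set of measure $\beta/8$, for a constant $C_1$.

Fix such a curve. We first find a good member of $\mathcal F$. If $\|h_j\|_\infty>1/\eta$, Fact 2.7 gives $|h_j|\ge c/\eta$ outside a set of measure $\beta/(8k)$. Where also $F\le C_1$, this forces $e^{h_j}\le e^{-c/\eta}\le\eta/k$. Drop all such terms, and round the Fourier coefficients of the remaining exponents toward zero. Where $F\le C_1$, the rounding changes the sum by at most $C\eta^2\le\eta$.

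We obtain $F^\circ\in\mathcal F$ and a set $E$ of measure at least $\beta/4$ on which
$$|y-F|\le\eta,\qquad F\le C_1,\qquad|y-F^\circ|\le3\eta.$$

Consider $E$ and the sets $E\cap\{|\widehat F-y|\le3\eta\}$ for $\widehat F\in\mathcal F$. By Hoeffding's inequality, all their empirical frequencies are within $\beta^2/200$ of their measures, except with probability $10^{-6}$.

At least $\beta T_0/5$ of the angles then lie in $E$. Fewer than $\beta T_0/10$ of these remain when the loop stops, since otherwise $F^\circ$ could be recorded. Some record $\widehat F=\sum_ie^{\hat h_i}$ therefore deleted at least $\beta^2T_0/100$ angles in $E$. Consequently,
$$|\widehat F-F|\le4\eta\quad\text{on a set }E'\subseteq E\text{ with }\lambda(E')\ge\beta^2/200.\tag{10}$$

Define $\delta_0=\Delta^2$ and $\delta_{t+1}=\delta_t^{N+1}$, so that $\delta_{k+1}=\eta$. For some $0\le t\le k$, none of the at most $k$ numbers $\|(\hat h_i-h)'\|_\infty$ lies in $(\delta_{t+1},\delta_t]$. Put
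$$I=\{i:\|(\hat h_i-h)'\|_\infty\le\delta_{t+1}\},\qquad a=\sum_{i\in I}e^{\langle\hat h_i-h\rangle}.$$
For $i\in I$, the function $\hat h_i-h$ is everywhere within $\pi\delta_{t+1}$ of its mean. Evaluating $\widehat Fe^{-h}$ at a point of $E'$ shows that $a\le C$. Hence $\sum_{i\in I}e^{\hat h_i-h}$ is everywhere within $C\delta_{t+1}$ of $a$.

Dividing (10) by $e^h$ now gives
$$\Big|1-a+\sum_je^{h_j-h}-\sum_{i\notin I}e^{\hat h_i-h}\Big|\le C\delta_{t+1}\quad\text{on }E'.$$
Every exponent here has a derivative of supremum norm at least $\delta_t$. By Lemma 3.2,
$$|1-a|\le C\delta_{t+1}\delta_t^{-N}=C\delta_t\le C\Delta^2.$$
In particular, $I$ is nonempty. Finally,
$$\|u_I-h\|_\infty\le\pi\delta_{t+1}+|\log a|\le C\Delta^2.\qquad∎$$

### Proof of Lemma 3.5

There are fewer than $m^2$ pairwise distances, so one of the $m^2$ disjoint intervals $(\Delta^\kappa,\Delta]$ contains none of them. Since $2\Delta^\kappa\le\Delta$, being within distance $\Delta^\kappa$ is then an equivalence relation. Its classes are the groups. ∎

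### Proof of Lemma 3.6

We may assume that $\eta$ is small. Take $n$ from Lemma 3.3 for measure $\beta/4$ and $\gamma=1/(2m)$. Take $N$ from Lemma 3.2 for at most $m$ exponentials, degree $2n$ and measure $\beta/8$.

Apply Lemma 3.5 with $\kappa=N+1$ and $\varepsilon=\eta^{1/\kappa^{m^2}}$. The resulting $\Delta$ satisfies $\eta\le\Delta^\kappa$ and $\Delta\le\eta^c$. Replace every Gaussian by a representative of its group, obtaining $\tilde u$. Then
$$\|u-\tilde u\|_1\le C\Delta^\kappa,\qquad\int\sigma|\tilde u|\le C\Delta^\kappa.$$

Let $aG$ be a term of $\tilde u$. Since $G(\sigma\ge\beta/2)\ge\beta/2$, Markov's inequality shows that $|\tilde u|/G\le C\Delta^\kappa$ on a set of $G$-measure at least $\beta/4$.

Draw a random curve for $G$. By Lemmas 2.3(e) and 3.3, two properties hold together with positive probability. First, a $\beta/8$ fraction of the curve lies in this set. Second, for every other representative $G'$, the restriction of $\log(G'/G)$ has a derivative of supremum norm at least $c\Delta$.

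Apply Lemma 3.2 to $\tilde u/G$ on such a curve. It gives $|a|\le C\Delta^{\kappa-N}=C\Delta$. This proves the statement about groups, and summing over the groups gives $\|u\|_1\le C\Delta$. ∎

## C Proofs from Section 5

### Proof of Lemma 5.2

Since $\mathbb E_Q[\operatorname{tr}\Psi/Q]=D$, Markov's inequality gives $Q(A^c)\le\xi$. The trace constraint gives $\int g\le3/\alpha$. For feasible $W$, we have $0<r_W\le3D/(\alpha\xi)$ on $A$. The empirical loss is convex, and its gradient has Frobenius norm at most $2D/\xi$. Projected gradient descent therefore finds $\widehat W$ in polynomial time.

Write $g^*=g_{W_0}$ with $W_0\succeq0$. The matrix $W^*=W_0+(\xi/D)I$ is feasible. Set
$$r^*=r_{W^*},\qquad\hat r=r_{\widehat W},\qquad e=\|p_{\rm te}-r^*p_{\rm tr}\|_1.$$
Then $e\le\|p_{\rm te}-(g^*/Q)p_{\rm tr}\|_1+\xi/\alpha$. Define
$$\psi_W=\frac{r^*-r_W}{r^*+r_W}\in[-1,1].$$

Compare the empirical losses at $\widehat W$ and $(\widehat W+W^*)/2$. Using $\log z\ge1-1/z$, we obtain
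$$\widehat{\mathbb E}_{\rm te}[\mathbf 1_A\psi_{\widehat W}]\le\widehat{\mathbb E}_{\rm te}\Big[\mathbf 1_A\log\frac{r^*+\hat r}{2\hat r}\Big]\le\frac12\widehat{\mathbb E}_{\rm tr}[\mathbf 1_A(r^*-\hat r)]+\xi.$$

The superlevel sets of $r_W$ and $\psi_W$ are halfspaces in the $D^2$ features $\Psi/Q$. Apply the VC inequality to their intersections with $A$, and integrate over the levels. With $\mathrm{poly}(D/(\alpha\xi))$ samples, all empirical means of $\mathbf 1_Ar_W$ and $\mathbf 1_A\psi_W$ are within $\xi$ of their expectations, with probability at least $1-\xi$. Since $|\psi_{\widehat W}|\le1$, it follows that
$$\int_Ap_{\rm tr}\Big(r^*\psi_{\widehat W}-\frac{r^*-\hat r}2\Big)\le3\xi+e.$$

The expression in parentheses equals $(r^*-\hat r)^2/(2(r^*+\hat r))$. Also, $\int p_{\rm tr}(r^*+\hat r)\le6/\alpha^2$. Cauchy–Schwarz gives
$$\int_Ap_{\rm tr}|r^*-\hat r|\le C\sqrt{\xi+e}.$$
The total error is therefore at most $p_{\rm te}(A^c)+e+C\sqrt{\xi+e}$. Since $e\le C$, the lemma follows. ∎

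### Proof of Lemma 5.3

Choose coordinates in which $R=\mathcal N(0,I)$. Let $\chi=\log(G/R)$ and $w=e^{\chi/2}$, so that $\|w\|_R=1$.

(a) Let $t=1/\ell$. Let $G^{(2)}$ and $R^{(2)}$ be the laws of $(1-t)$-correlated pairs with marginals $G$ and $R$. We first show that these two laws overlap.

The Bhattacharyya coefficient $\int\sqrt{GR}$ is at least $\tau$. If $G=\mathcal N(\mu,\Sigma)$, it equals $\Theta e^{-\omega}$, where
$$\Theta=\frac{\det(\Sigma)^{1/4}}{\det((\Sigma+I)/2)^{1/2}},\qquad\omega=\tfrac14\mu^\top(\Sigma+I)^{-1}\mu.$$
Under either pair law, $x+x'$ and $x-x'$ are independent. Applying the same formula to each shows that the coefficient of the pair laws is $\Theta^2e^{-2\omega/(2-t)}\ge\tau^2$. By Cauchy–Schwarz, $\mathrm{ov}(G^{(2)},R^{(2)})\ge\tau^4/2$.

From now on, let $(x,x')\sim R^{(2)}$, and let $\mathcal E$ be the event that $\mathbf 1_S(x)\ne\mathbf 1_S(x')$. Fact 2.6 and Lemma 2.3(d), in dimension $2d$, give $\Pr[\mathcal E]\le C(\Gamma^2t)^c$. Applying Lemma 2.3(d) again, to $\phi(x)=\Pr[\mathcal E\mid x]$, yields
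$$\mathbb E[w(x)^2\mathbf 1_{\mathcal E}]\le C(\Gamma^2t)^c.$$
The Hermite expansion of $w$ and Lemma 2.3(b,c) give
$$\mathbb E(w(x)-w(x'))^2\le2t\,\mathbb E_R|\nabla w|^2=\frac t2\sum_i\|\partial_i\chi\|_G^2\le Ct\sum_i\|\partial_i\chi\|_R^2\le Ct.$$
The last step uses $\sum_i\|\partial_i\chi\|_R^2\le2\|\chi\|_R^2$.

For $u=\mathbf 1_Sw$, these two estimates imply
$$\mathbb E(u(x)-u(x'))^2\le C\big((1+\Gamma^2)/\ell\big)^c.$$
Let $u^{=i}$ be the degree-$i$ Hermite part of $u$, and set $P=\sum_{i\le\ell}u^{=i}$. Then $\|P\|_R\le\|u\|_R\le1$, and
$$\mathbb E(u(x)-u(x'))^2=2\sum_i\big(1-(1-t)^i\big)\|u^{=i}\|_R^2\ge\|u-P\|_R^2.$$
Finally, Cauchy–Schwarz gives $\|P^2R-\mathbf 1_SG\|_1\le2\|P-u\|_R$.

(b) By Lemma 2.3(c), $\|\chi\|_R\le C\delta$. Take $P=\sum_{i=0}^{\ell}(\chi/2)^i/i!$. Hypercontractivity gives $\|\chi^i\|_R\le(2i\|\chi\|_R)^i$, and therefore
$$\|w-P\|_R\le\sum_{i>\ell}(e\|\chi\|_R)^i\le(C\delta)^{\ell+1}\le1.$$
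Cauchy–Schwarz now gives $\|P^2R-G\|_1\le3\|w-P\|_R$. ∎
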